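\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Pm}{\mathcal{P}_{\min}}
\newcommand{\Pt}{\tilde{\mathcal{P}}_{\min}}
\newenvironment{condition}[1]
{\smallskip\begin{mdframed}\textbf{#1 Condition.}\itshape}
{\end{mdframed}\smallskip}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Characterization of Inheritance of Convexity
for the $\Pt$-Restricted Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a finite weighted graph, the correspondence $\Pt$ partitions a coalition
by removing the lightest edges from each of its connected components.
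Skoda proved that the associated restricted game is convex for every convex
game if and only if the graph satisfies eight conditions on its stars, paths,
cycles, pans and adjacent cycles. We give a short, self-contained proof of
both implications, which does not rely on the earlier characterization of
inheritance of $\mathcal{F}$-convexity. We show that both sides are equivalent
to one property: the coalitions in which two given players share a block are
closed under intersection. It follows that inheritance of convexity for $\Pt$
can be decided in polynomial time.
\end{abstract}

\section{Introduction}

Let $N$ be a set of $n$ players, and let $\mathcal{P}$ be a correspondence
that assigns a partition $\mathcal{P}(A)$ to each coalition $A\subseteq N$.
Given a game $(N,v)$, the $\mathcal{P}$-restricted game gives $A$ the worth
$\sum_{F\in\mathcal{P}(A)}v(F)$. There is \emph{inheritance of convexity}
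for $\mathcal{P}$ if this game is convex whenever $v$ is. In the model of
\citet{Myerson}, the players are the vertices of a graph and $\mathcal{P}(A)$
consists of the connected components of $A$. Convexity is then inherited
exactly when the graph is cycle-complete \citep{NB}. For general
correspondences, \citet{SkodaPart} gave a criterion based on cyclic
intersecting sequences of coalitions.

For a graph with weighted edges, \citet{GS} defined $\Pm(A)$ as the partition
into components that remains after the minimum weight edges inside $A$ are
deleted. \citet{SkodaF} proved that five conditions on the weights
characterize inheritance of $\mathcal{F}$-convexity for $\Pm$ and
superadditive games, where $\mathcal{F}$-convexity is convexity restricted to
connected coalitions. Ordinary convexity for $\Pm$ is treated in
\citet{SkodaMin}. The correspondence $\Pt$ of \citet{Skoda} applies $\Pm$
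separately to each connected component of $A$. Its restricted game is
\begin{equation}
\hat v(A)=\sum_{F\in\Pt(A)}v(F),\qquad A\subseteq N.
\end{equation}
The main result of \citet[Theorem~12]{Skoda} is that convexity is inherited
for $\Pt$ if and only if the five earlier conditions and three reinforced
conditions hold. Its proof starts from the theorem on
$\mathcal{F}$-convexity. For sufficiency, it adds two structural propositions
and four lemmas, and then compares marginal contributions in four subcases.
We know of no other proof.

In this paper we prove the same theorem from the definitions. A short
argument, valid for every weighted graph, first removes the games from the
problem. What remains is to show that two players $x,y$ who share a block in
$S\cup\{i\}$ and in $S\cup\{j\}$ also share a block in $S$. For this we do not
compare the minimum weights of the various coalitions. We fix a single
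threshold, the largest $c$ such that $x$ and $y$ are joined by edges of weight
at least $c$. The lighter edges can meet the resulting component in only two
ways, and the conditions on cycles and pans then finish the proof. We also
obtain a polynomial-time test for inheritance of convexity for $\Pt$, which
answers a question raised in the conclusion of \citet{Skoda}.

Several ingredients come from earlier work. The link between unanimity games
and intersections of partitions is due to \citet{GS}. The forest argument in
Proposition~\ref{prop:games} is a local form of the idea behind the criterion
of \citet{SkodaPart}, who used that criterion to reduce inheritance for $\Pm$
to unanimity games. Our necessity proofs follow the method of \citet{Skoda},
with essentially his coalitions for the Reinforced Cycle and Reinforced
Adjacent Cycles conditions and for part~(a) of the Reinforced Pan condition.
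The main simplification is in the proof of sufficiency.

Section~\ref{sec:prelim} contains the definitions and the reduction to pairs
of players. Section~\ref{sec:cond} states the eight conditions.
Section~\ref{sec:main} proves their necessity and then their sufficiency, and
gives the test. Section~\ref{sec:concl} contains final remarks.

\section{Preliminary definitions and results}
\label{sec:prelim}

A game is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. It is
\emph{convex} if
\begin{equation}
\label{eq:convex}
v(A)+v(B)\le v(A\cup B)+v(A\cap B)
\end{equation}
for all $A,B\subseteq N$. In particular, a convex game is superadditive. We
write $S+i$ for $S\cup\{i\}$. By telescoping, it is enough to verify
\eqref{eq:convex} for $A=S+i$ and $B=S+j$ with distinct $i,j\notin S$. For
$T\neq\emptyset$, the unanimity game $u_T$ equals $1$ on the supersets of $T$
and $0$ elsewhere. It is convex.

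Throughout, $G=(N,E,w)$ is a finite simple graph with real edge-weights, and
$G_A$ is the subgraph induced by $A$. We call $A$ connected if $G_A$ is
connected. Paths and cycles do not repeat vertices. The words \emph{lighter}
and \emph{heavier} denote strict inequalities. A vertex is adjacent to a set
if it has a neighbour in that set.

An edge of $G_A$ is \emph{active in $A$} if its component in $G_A$ contains a
lighter edge. The blocks of $\Pt(A)$ are the components of the graph formed
on $A$ by the active edges. For distinct $x,y$, we write $x\sim_A y$ if $x$
and $y$ lie in one block of $\Pt(A)$. Two facts are immediate.
\begin{enumerate}
\item[(F1)] An edge that is active in $A$ is active in every superset of $A$.
\item[(F2)] If $G_A$ is a path with ends $x$ and $y$, then $x\not\sim_A y$.
\end{enumerate}
We say that $G$ has the \emph{intersection property} if, for all distinct
$x,y$ and all $A,B\subseteq N$,
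\begin{equation}
\label{eq:I}
x\sim_A y\ \text{ and }\ x\sim_B y\quad\Longrightarrow\quad x\sim_{A\cap B}y.
\end{equation}

\begin{proposition}
\label{prop:games}
For every weighted graph, the following are equivalent.
\begin{enumerate}[1)]
\item The game $\hat v$ is convex for every convex game $v$.
\item The game $\hat u_T$ is convex whenever $|T|=2$.
\item $G$ has the intersection property.
\item Implication \eqref{eq:I} holds whenever $A=S+i$ and $B=S+j$ with
distinct $i,j\notin S$.
\end{enumerate}
\end{proposition}

\begin{proof}
The value $\hat u_{\{x,y\}}(A)$ is $1$ if $x\sim_A y$ and $0$ otherwise.
Hence each of 1), 2), 3) implies the next. Assume 4), let $v$ be convex, and
let $A=S+i$, $B=S+j$.

\emph{A block $F$ of $\Pt(A)$ that avoids $i$ is a block of $\Pt(S)$ or a
component of $G_S$.} Indeed, $F$ lies in a component $D$ of $G_S$. If a
minimum weight edge of $G_D$ is active in $A$, then so is every edge of
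$G_D$, and $F=D$. Otherwise the same edges of $G_D$ are active in $A$ and in
$S$, and $F\in\Pt(S)$. The analogous statement holds for $B$ and $j$.

Let $\Gamma$ be the bipartite graph with sides $\Pt(A)$ and $\Pt(B)$ in which
two blocks are joined when they intersect. By 4) and (F1), the intersections
given by the edges of $\Gamma$ are exactly the blocks of $\Pt(S)$.

Suppose that $\Gamma$ has a cycle. A block on this cycle meets two blocks of
the other side, so it is not in $\Pt(S)$. It therefore contains $i$ or $j$,
or is a component of $G_S$. The cycle has at least four blocks, so one of
them is a component $D$. The two neighbours of $D$ on the cycle lie on the
same side, so one of them avoids $i$ and $j$ and is also a component. It
meets $D$, so it equals $D$, and then it meets the other neighbour. This is
impossible, and $\Gamma$ is a forest.

List the blocks in a tree of $\Gamma$ as $F_1,\dots,F_k$ so that each $F_t$
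with $t\ge2$ meets exactly one earlier block $F_{\pi(t)}$. Applying
\eqref{eq:convex} to $F_1\cup\dots\cup F_{t-1}$ and $F_t$, and summing over
$t$, we get
\[
\sum_{t=1}^k v(F_t)\le v(F_1\cup\dots\cup F_k)
+\sum_{t=2}^k v(F_t\cap F_{\pi(t)}).
\]
By (F1), the unions given by the different trees form a partition of
$A\cup B$ that refines $\Pt(A\cup B)$. Summing over the trees and using
superadditivity gives $\hat v(A)+\hat v(B)\le\hat v(A\cup B)+\hat v(S)$.
\end{proof}

\section{Conditions on the edge-weights}
\label{sec:cond}

We restate the conditions of \citet{Skoda}. The first five come from
\citet{SkodaF}. The edges of a cycle $C=(1,2,\dots,m)$ are $e_k=\{k,k+1\}$
for $k<m$ and $e_m=\{m,1\}$, and $w_k=w(e_k)$. Let $\hat M$ be the largest
weight of an edge or chord of $C$. An edge or chord is \emph{maximum} if its
weight is $\hat M$, and \emph{non-maximum} otherwise. We call the numbering
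of $C$ \emph{standard} if
\[
w_1\le w_2\le w_3=\dots=w_m=\hat M.
\]

\begin{condition}{Star}
Among any three edges with a common vertex, the two largest weights are equal.
\end{condition}

\begin{condition}{Path}
No edge of a path is heavier than both an earlier edge and a later edge of
that path.
\end{condition}

\begin{condition}{Cycle}
Each cycle has a standard numbering in which the chords through $2$ have
weight $w_2$ and all other chords have weight $\hat M$.
\end{condition}

\begin{condition}{Pan}
Let a path $P$ share exactly one vertex with a cycle $C$ and contain an edge
$e$ that is no heavier than any edge of $C$. Then either all edges of $C$ are
maximum, or $C$ has a standard numbering in which $w_1=w_2<\hat M$ and the
shared vertex is $2$. In the second case, if $w(e)<w_1$, then $\{1,3\}$ is an
edge of $G$ of weight $\hat M$.
\end{condition}

\begin{condition}{Adjacent Cycles}
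Let $C,C'$ be cycles with a common edge $e_1$, and suppose that
\begin{enumerate}[(a)]
\item each has a vertex outside the other,
\item at most one chord of $C$ is non-maximum,
\item neither has a maximum chord,
\item no chord belongs to both.
\end{enumerate}
Then at most one common edge is non-maximum. Further, $e_1$ is non-maximum if
and only if there are non-maximum edges $e_2\in E(C)\setminus E(C')$ and
$e_2'\in E(C')\setminus E(C)$ such that $e_1,e_2,e_2'$ are adjacent and their
weights satisfy $w_1=\max(w_2,w_2')$, with $w_2=w_2'$ if neither cycle is a
triangle.
\end{condition}

\begin{condition}{Reinforced Cycle}
Let $C$ be a cycle with $m\ge4$ and $w_3=\dots=w_m=\hat M$. Suppose that
$Z=\{1,2\}$ and $w_1<\hat M$, or $Z=\{2,3\}$ and $w_2<\hat M$, or $Z=\{2\}$
and $\max(w_1,w_2)<\hat M$. If a vertex $k$ of $C$ is at distance at least
two from $Z$ along $C$, then every edge of $G$ at $k$ has an end adjacent
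to~$Z$.
\end{condition}

\begin{condition}{Reinforced Pan}
Let $C$ be a cycle with a standard numbering, and let $4\le k\le m$. Let $P$
be a path that meets $C$ exactly in $2$ and contains an edge lighter than
$e_1$. Then
\begin{enumerate}[(a)]
\item $k$ is adjacent to $V(P)$;
\item if $w_1<\hat M$, then $w_1=w_2$ and $k$ is adjacent to $2$.
\end{enumerate}
\end{condition}

\begin{condition}{Reinforced Adjacent Cycles}
An edge joins $V(C)\setminus V(C')$ to $V(C')\setminus V(C)$ whenever $C$ and
$C'$ are distinct cycles of one of the following kinds.
\begin{enumerate}
\item They have length $4$ and share two non-maximum edges.
\item $C=(1,2,3,4,5)$ and $C'=(1,2,3,4',5)$, the only non-maximum edge of
each is $e_1$, and neither $1$ nor $2$ is a common neighbour of $4$ and $4'$.
\end{enumerate}
\end{condition}

We have made two conventions explicit. In the Pan condition, $\{1,3\}$ is a
chord if $m\ge4$ and is the edge $e_3$ if $m=3$. A common edge of two cycles
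is an element of $E(C)\cap E(C')$.

The next lemma is used in both directions. A related statement for $\Pm$ and
graphs with two weights appears in \citet[Proposition~16]{SkodaMin}.

\begin{lemma}
\label{lem:light}
Assume the Star and Path conditions. Let $K$ be a connected subgraph with at
least one edge. If two distinct edges meet $V(K)$ and are lighter than every
edge of $K$, then they have a common end outside $V(K)$.
\end{lemma}

\begin{proof}
If the two edges were disjoint, then together with a shortest path of $K$
between them they would violate the Path condition. If they had a common end
in $K$, then together with an edge of $K$ at that end they would violate the
Star condition.
\end{proof}

\section{Inheritance of convexity for the $\Pt$-restricted game}
\label{sec:main}

\begin{proposition}
\label{prop:nec}
The intersection property implies the eight conditions.
\end{proposition}

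\begin{proof}
\textbf{Star and Path.}
A violation of either condition gives two paths whose common vertices are
exactly the ends of a common edge $xy$, and each of which contains an edge
lighter than $xy$. Then \eqref{eq:I} gives $x\sim_{\{x,y\}}y$, contrary to
(F2). We may now use Lemma~\ref{lem:light}.

\step{Cycle.}
Let $M$ be the largest weight on $C$. If $C$ has a lighter edge, take a
maximal subpath of edges of weight $M$. The edges that continue it at its two
ends coincide or, by Lemma~\ref{lem:light}, meet outside it. So we can number
$C$ with $w_1\le w_2\le w_3=\dots=w_m=M$. The same lemma, applied to the path
$C-2$, shows that
\begin{equation}
\label{eq:apex}
\text{if $w_1<M$, every edge of weight less than $M$ meeting $C-2$
contains $2$.}
\end{equation}
Let $f=xy$ be a chord. If $w(f)<w_1$, then $x\sim y$ in the vertex set of
each of the two arcs of $C$ between $x$ and $y$, contrary to \eqref{eq:I} and
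(F2). Thus $w(f)\ge w_1$. If $2\in f$, the Star condition gives $w(f)=w_2$.
Otherwise it gives $w(f)\le M$, and \eqref{eq:apex} excludes $w(f)<M$.

\step{Pan.}
Take a standard numbering, and assume $w_1<\hat M$. Shorten $P$ so that it
starts at the shared vertex $z$ and ends with $e$. We have $z\in\{1,2\}$,
since otherwise the path $2,1,m,\dots,z$ followed by $P$ violates the Path
condition. That condition, applied to $e_1$ followed by $P$, shows that all
edges of $P$ have weight at most $w_1$. By the Star condition, so do both
edges of $C$ at $z$. Hence $z=2$ and $w_2=w_1$. If $w(e)<w_1$, then $1\sim3$
in $V(C)$ and in $V(P)\cup\{1,3\}$, hence in $\{1,2,3\}$. So $\{1,3\}\in E$
by (F2), and its weight is $\hat M$ by the Cycle condition.

\step{Adjacent Cycles.}
Suppose that the common edge $e_1$ is non-maximum in one of the cycles. By
the Cycle condition, it meets a maximum edge of that cycle at one of its
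ends, say $r$. Write $e_1=pr$. By the Star condition, all other edges at $r$
have this maximum weight $M$. So $e_1$ is non-maximum in both cycles and, by
symmetry, both have maximum weight $M$. By the Cycle condition and (c),
$C-p$ and $C'-p$ are induced paths starting at $r$, with all weights equal to
$M$. Let $s,s'$ be their other ends, and put $e_2=ps$, $e_2'=ps'$ and
$I=V(C)\cap V(C')$. All chords of $C$ have weight $\max(w_1,w_2)$. We claim
that
\begin{equation}
\label{eq:notlightest}
w_1\ge\min(w_2,w_2').
\end{equation}
Otherwise $r\sim p$ in $V(C)$ and in $V(C')$, hence in $I$, where $e_1$ is
not active. An active path from $r$ to $p$ in $I$ follows a common initial
segment of $C-p$ and $C'-p$ to a vertex $t\ne r$, and then uses $tp$. By (a),
$t\notin\{s,s'\}$. So $tp$ is a common chord, contrary to (d).

Suppose that $e_2=e_2'$. By \eqref{eq:notlightest} this edge is non-maximum,
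and exchanging its role with that of $e_1$ gives $w_1=w_2$. Then no edge at
$p$ is active in $I$. But $r\sim s$ in $V(C)$ and in $V(C')$, hence in $I$.
So $I$ contains the whole path $C-p$, contrary to (a). Thus $e_2\ne e_2'$,
and $e_1$ is the only common non-maximum edge.

The Star condition at $p$ and \eqref{eq:notlightest} now give
$w_1=\max(w_2,w_2')$, so $e_2$ and $e_2'$ are non-maximum. Suppose that their
weights differ. Since we have not used (b), we may assume $w_2'<w_2=w_1$.
Then $e_2'$ is not a chord of $C$, so it forms a pan with $C$. The Pan
condition makes $rs$ an edge of weight $M$, and $C$ is a triangle by (c).
Conversely, if edges $e_2,e_2'$ as in the condition exist, then $e_1$ has the
same weight as one of them and is non-maximum.

\step{Reinforced Cycle.}
For a set $U$ containing $k$, put
\[
U^+=U\cup\{3,\dots,k\},\qquad U^-=U\cup\{k,\dots,m,1\},
\]
so that $U^+\cap U^-=U$. Suppose that an edge $kt$ has no end adjacent to
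$Z$, and let $U=Z\cup\{k,t\}$. This edge is a whole component of $G_U$, so
$k\not\sim_U t$. By \eqref{eq:apex}, reflected if necessary, we have
$w(kt)\ge\hat M$. Each of $U^+$ and $U^-$ is connected and contains an edge
of weight less than $\hat M$. So $kt$ is active in both, contrary
to~\eqref{eq:I}.

\step{Reinforced Pan.}
Shorten $P$ so that it starts at $2$ and ends with an edge lighter than
$e_1$, and let $U=V(P)+k$. Then $2\sim k$ in $U^+$ and in $U^-$, so
$2\sim_U k$. This proves (a).

Let $w_1<\hat M$. We saw above that $w_1=w_2$ and that all edges of $P$ have
weight at most $w_1$. Suppose that $k$ is not adjacent to $2$, and let $t$ be
a neighbour of $k$ on $P$. By \eqref{eq:apex}, $w(kt)\ge\hat M$.
Lemma~\ref{lem:light}, applied to $C-2$ with the edge $kt$ added, shows that
each edge of $P$ at $t$ shares the vertex $2$ with $e_1$. So $P$ is a single
edge and $G_U$ is the path $2,t,k$, contrary to (F2).

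\step{Reinforced Adjacent Cycles.}
For cycles of the first kind, the Cycle condition lets us write $C=(1,2,3,4)$
and $C'=(1,2,3,4')$ with $e_1,e_2$ non-maximum. For either kind, suppose that
$\{4,4'\}\notin E$.

For the first kind, let $U=\{2,4,4'\}$. Then $4\sim4'$ in $U+1$ and in $U+3$,
hence in $U$. So $G_U$ is the path $4,2,4'$, contrary to (F2). For the second
kind, let $U=\{1,2,4,4'\}$. Then $4\sim4'$ in $U+3$ and in $U+5$, hence in
$U$. No chord of $C$ or $C'$ is lighter than $e_1$, so $e_1$ is not active in
$U$. Thus $1$ or $2$ is a common neighbour of $4$ and $4'$, which was
excluded.
\end{proof}

\begin{theorem}[\citealp{Skoda}]
\label{th:main}
Let $G$ be a weighted graph. There is inheritance of convexity for $\Pt$ if
and only if $G$ satisfies the eight conditions of Section~\ref{sec:cond}.
\end{theorem}

Necessity follows from Propositions~\ref{prop:games} and~\ref{prop:nec}. For
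sufficiency, we use the conditions on pans in the following form.

\begin{lemma}
\label{lem:pan}
Assume the Cycle and Pan conditions and part (a) of the Reinforced Pan
condition. Let a connected set $W$ meet a cycle $C$ and contain an edge
lighter than every edge of $C$.
\begin{enumerate}
\item Every vertex of $C$ is adjacent to $W$.
\item If two consecutive edges $rp,pr'$ of $C$ are lighter than its other
edges, then $rr'$ is an edge of $G$ heavier than both.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Cycle condition, the lighter edge $e$ in $W$ is not a chord of $C$. So
a shortest path in $G_W$ from $C$ to $e$, followed by $e$, is a path $P$ with
exactly one vertex on $C$. The Pan condition gives Claim~2, and also a
standard numbering in which this vertex is $2$. The vertices $1,2,3$ are
adjacent to $V(P)\subseteq W$, and so are the others by the Reinforced Pan
condition.
\end{proof}

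\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume the eight conditions. Let $i,j\notin S$ be distinct, and suppose that
$x\sim_{S+i}y$ and $x\sim_{S+j}y$. In particular $x,y\in S$. By
Proposition~\ref{prop:games}, it suffices to prove $x\sim_S y$. Below, $A$
denotes either of $S+i$ and $S+j$.

Let $c$ be the largest number such that $x$ and $y$ are joined in $G$ by a
path with all weights at least $c$. Let $K$ be their component in the graph
of edges of weight at least $c$, and let $K_U$ be the subgraph of $K$ induced
by $U\cap V(K)$. An \emph{entry edge} is an edge of $G$ that meets $V(K)$ but
is not an edge of $K$. Its weight is less than $c$. A \emph{root} is a vertex
of $K$ that lies on an entry edge.

An active path from $x$ to $y$ in $A$ has an edge of weight at most $c$. So
the component of $x$ in $G_A$ has an edge of weight less than $c$, and
therefore contains an entry edge. By Lemma~\ref{lem:light}, there are two
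cases.
\begin{description}
\item[Case 1.] All entry edges contain a vertex $p\notin V(K)$. We put
$Z=\{p\}$.
\item[Case 2.] There is just one entry edge $e_0$, and both of its ends are
in $K$. We let $Z$ be the set of these ends.
\end{description}
In both cases every entry edge contains $Z$. Hence $Z\subseteq S$, and $x$ is
connected to $Z$ in $G_A$. Let $W$ be the component of $G_S$ containing $Z$.
It contains every root that belongs to $S$. If it meets $K$, it contains an
entry edge.

\step{Step 1. The vertices $x$ and $y$ are connected in $K_A$.}

Take a shortest active path from $x$ to $y$ in $A$. If it is not a path of
$K$, it uses an entry edge. In Case~2 this is impossible, because $e_0$ is
the lightest edge of its component in $G$ and is never active. In Case~1 the
path contains a segment $r,p,r'$, and its parts before and after $p$ lie in
$K$. Close this segment into a cycle with a path of $K$. Since $rp$ and $pr'$
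are active, their component in $G_A$ contains an edge lighter than every edge
of this cycle. By Claim~2 of Lemma~\ref{lem:pan}, $rr'$ is an edge heavier
than $rp$. It is active in $A$ and shortens the path, a contradiction.

\medskip
Let $X$ and $Y$ be the vertex sets of the components of $x$ and $y$ in $K_S$.
Step~1 shows that
\begin{equation}
\label{eq:both}
\text{if $X\ne Y$, edges of $K$ join each of $i,j$ to both $X$ and $Y$.}
\end{equation}

\step{Step 2. Each of $X$ and $Y$ contains a root.}

Suppose, by symmetry, that $X$ has no root. Then all edges of $G$ that meet
$X$ are in $K$, so $X$ is a component of $G_S$ different from $W$. No vertex
of $X$ is adjacent to $W$, so Claim~1 of Lemma~\ref{lem:pan} shows that
\begin{equation}
\label{eq:nocycle}
\text{no cycle of $K$ meets both $X$ and $W$.}
\end{equation}

Since $x$ is connected to $Z$ in $G_{S+i}$ and in $G_{S+j}$, each of $i,j$ is
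adjacent to both $X$ and $W$. This gives a cycle of length at least $4$ that
runs through $i$, $X$, $j$ and $W$. By \eqref{eq:nocycle}, it uses an entry
edge. Its edges outside $K$ are therefore its two edges at $p$ in Case~1, and
$e_0$ in Case~2. These are lighter than its other edges. So, in a standard
numbering, the Reinforced Cycle condition applies with our set $Z$.

Let $k$ be a vertex of $X$ on this cycle. As $k$ is not adjacent to $Z$, that
condition says that every neighbour of $k$ is adjacent to $Z$. So $k$ has no
neighbour in $X$. Hence $X=\{x\}$, and $i$ and $j$ are adjacent to $x$ and
to~$Z$.

In particular $X\ne Y$, and \eqref{eq:both} gives a cycle of $K$ through $x$
that meets $Y$. By \eqref{eq:nocycle}, $Y\not\subseteq W$, so $Y$ has no root
either. The same argument gives $Y=\{y\}$. Thus $x$ and $y$ are common
neighbours of $i$ and $j$, and are adjacent neither to each other nor to $Z$.

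In Case~1, the cycles $(i,p,j,x)$ and $(i,p,j,y)$ share the non-maximum edges
$ip$ and $pj$. They violate the Reinforced Adjacent Cycles condition.

In Case~2, \eqref{eq:nocycle} shows that $i$ and $j$ have no common neighbour
in $Z$. So we can write $e_0=r'r$ and form the cycles $(r',r,i,x,j)$ and
$(r',r,i,y,j)$. The edge $e_0$ is non-maximum in both. A second non-maximum
edge in the first cycle would be next to $e_0$, say $ri$. The Reinforced
Cycle condition with the set $\{r\}$ would then make an end of $xj$ adjacent
to $r$, which is false. The same holds for the second cycle. So $e_0$ is the
only non-maximum edge of each, and they violate the Reinforced Adjacent
Cycles condition.

\step{Step 3. We have $X=Y$.}

Suppose not. By Step~2 and \eqref{eq:both}, there is a path in
$K_{(X\cup Y)+i}$ from a root in $X$ to a root in $Y$. Let $Q$ be a shortest
such path, with ends $r,r'$. No inner vertex of $Q$ is a root, except
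possibly $i$. Let $Q'$ be a shortest path from $r$ to $r'$ in
$K_{(X\cup Y)+j}$. Close $Q$ and $Q'$ into cycles $C$ and $C'$, using
$r,p,r'$ in Case~1 and $e_0=rr'$ in Case~2.

The vertex $i$ lies only on $C$, and $j$ only on $C'$. As $Q$ and $Q'$ are
shortest paths, every chord of $C$ or $C'$ is an entry edge, and so is
non-maximum. The only possible chord of $C$ is $pi$, in Case~1, and it is not
a chord of $C'$. Hence hypotheses (a)--(d) of the Adjacent Cycles condition
hold. In Case~1, the cycles share the two non-maximum edges $rp$ and $pr'$.
In Case~2, they share the edge $e_0$, which is lighter than all their other
edges. The condition excludes both situations.

\medskip
So $x$ and $y$ are joined by a path of $K_S$. By Step~2, this path lies in
$W$, which therefore contains an entry edge. All edges of the path are thus
active in $S$, and $x\sim_S y$.
\end{proof}

\begin{corollary}
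\label{cor:poly}
Inheritance of convexity for $\Pt$ can be decided with $O(n^2(n+|E|))$
elementary operations and comparisons of weights.
\end{corollary}

\begin{proof}
For each pair with $x\sim_N y$, let
\[
D_{xy}=\{z\in N: x\not\sim_{N\setminus\{z\}}y\}.
\]
By (F1), every $A$ with $x\sim_A y$ contains $D_{xy}$. Moreover, $D_{xy}$ is
an intersection of such sets, namely $N$ and the sets $N\setminus\{z\}$ with
$z\notin D_{xy}$. So the intersection property holds if and only if
$x\sim_{D_{xy}}y$ for all these pairs. This test requires $O(n^2)$
partitions, each computable in time $O(n+|E|)$. We conclude by
Proposition~\ref{prop:games}.
\end{proof}

\section{Conclusion}
\label{sec:concl}

The eight conditions express a single fact: if two players share a block in
some coalition, then there is a least coalition in which they do. Inheritance
of convexity for $\Pt$ is therefore decided by the unanimity games of pairs,
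and it can be tested without listing paths or cycles. Our proof of
sufficiency never uses part~(b) of the Reinforced Pan condition. By
Proposition~\ref{prop:nec}, that part follows from the remaining conditions
and can be dropped from Theorem~\ref{th:main}.

\end{document}
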